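# A Short Proof of the Near-Optimal Recovery of Chirps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the recovery of a chirp with Hölder amplitude and phase from noisy samples. Candès showed that complexity penalization and thresholding in a best tight frame of chirplets are adaptively minimax up to a logarithmic factor.

We give a short, self-contained proof of this theorem. One exponential moment controls both estimators. A good frame is found by rounding Taylor coefficients, and its sparsity follows from the discrete Parseval identity applied to third differences of the samples. The proof covers all three chirplet libraries, all base frequencies and the endpoints of the interval. It also lowers the power of the logarithm and corrects the dependence of the constants on the radius of the class.

**Keywords.** Minimax Estimation, Chirps, Chirplets, Tight Frames, Oracle Inequalities, Finite Differences.

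## 1 Introduction

We wish to estimate a signal $f$ from the data

$$y_i=f(i/N)+z_i,\qquad i=0,\dots,N-1.$$

In the *real problem*, $f=A\cos(\lambda\varphi)$ and the $z_i$ are i.i.d. $N(0,1)$. In the *complex problem*, $f=Ae^{\mathbf i\lambda\varphi}$ and the real and imaginary parts of the $z_i$ are i.i.d. $N(0,1/2)$. We identify $f$ with its vector of samples, write $\|\cdot\|$ for the Euclidean norm, and put $MSE(\hat f,f)=N^{-1}E\|\hat f-f\|^2$.

### 1.1 Classes of Chirps

Throughout, $2\le s\le3$, $1\le\lambda\le N$ and

$$p=\frac1{2s+1}.$$

Let $[g]_s$ be the Lipschitz constant of $g'$ if $s=2$, and the Hölder constant of order $s-2$ of $g''$ if $s>2$. The class $\mathcal F$ consists of the chirps which obey, on $[0,1]$,

$$\|A\|_\infty,\ [A]_s\le a,\qquad \|\varphi\|_\infty,\ [\varphi]_s\le R,\qquad |\varphi'|\le\pi .$$

Its minimax risk is $M^*=\inf_{\hat f}\sup_{\mathcal F}MSE(\hat f,f)$. The class $\mathrm{Chirp}(s;\lambda,R)$ of Candès [4] is the case $a=R$. A general noise level $\sigma$ reduces to ours on dividing the data by $\sigma$, which replaces $a$ by $a/\sigma$.

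### 1.2 Earlier Work

The main result of [4] is that $M^*$ is at least of order $\lambda^{2p}N^{p-1}$, and that chirplet estimators attain this rate within a factor $\log N$ without knowing $s$ or $\lambda$. We know of no other proof. The later works [5, 10] study different procedures, which chain chirplets together.

The statistical half of the argument in [4] is an oracle inequality for libraries of tight frames. For orthonormal bases such inequalities go back to Donoho and Johnstone [7]. Birgé and Massart [2] give a general theory, and simplified treatments appear in [8, 9, 12].

The analytic half is longer. It fits a continuous broken line to $\varphi'$, estimates derivatives of the demodulated chirp, invokes the decay of Fourier coefficients, and deduces $m$-term approximation rates. It then returns from integrals to samples through quadrature error bounds. The proof for general $\lambda$ and the treatment of the endpoints are omitted there.

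### 1.3 A Shorter Route

We keep from [4] the plan of demodulating on intervals of length about $\lambda^{-1/s}$. Three observations shorten its execution.

1. Both estimators are penalized least squares estimators, so the textbook model selection argument [9, 12] treats them together. The identity behind this is implicit in the derivation of (5.10) in [4], and is familiar from the "balanced" approach to frame-based image restoration [3].
2. The instantaneous frequency need not be approximated at all, because a linear phase only shifts the coefficients. It suffices to round a Taylor polynomial on each interval.
3. Sparsity can be proved directly on the samples, by the finite difference argument of Bernstein's theorem on absolutely convergent Fourier series [11, Section I.6]. This removes the Fourier integrals, the $m$-term rates and the quadrature. It also handles windows cut by an endpoint.

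The lower bound uses Assouad's hypercube method [1], as does [4]. A constant shift of the phase lets one calculation serve for both problems.

### 1.4 Organization of the Paper

Section 2 recalls the libraries and section 3 states the results. Section 4 proves the oracle inequality, section 5 the upper bounds and section 6 the lower bounds. Section 7 comments on our conventions. Unless their arguments are shown, the constants $C,c>0$ depend at most on the cutoff function $\rho$ below.

## 2 Multiscale Chirplets

### 2.1 Partitions and Windows

Whenever chirplets are used, $N\ge4$ is a power of two. Let $\mathcal P$ be a partition of $[0,1)$ into dyadic intervals with lengths in $[2/N,1/2]$. We require it to be *balanced* [13], meaning that adjacent lengths differ by a factor of at most 2.

The rule at the endpoints is left open in [4], and we pad the data with zeros. That is, we adjoin to $\mathcal P$ one interval on each side of $[0,1)$, as long as its neighbor, and restrict all waveforms to the $N$ sample points. The four intervals having 0 or 1 as an endpoint are the *boundary intervals*.

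Fix a nondecreasing $\rho\in C^3$ which vanishes on $(-\infty,-1/2]$ and obeys $\rho(t)^2+\rho(-t)^2=1$. For $I=[t_I,t_I')$ set

$$w_I(t)=\rho\Big(\frac{t-t_I}{\epsilon}\Big)\,\rho\Big(\frac{t_I'-t}{\epsilon'}\Big),$$

where $\epsilon$ and $\epsilon'$ are the smallest lengths among the intervals meeting at $t_I$ and at $t'_I$. Then $\sum_Iw_I^2=1$ on $[0,1)$, and only the windows of boundary intervals reach outside $(0,1)$.

On each $I$ we use the notation

$$u=(t-t_I)/|I|,\qquad n=N|I|.$$

The samples lie at $u\in n^{-1}\mathbb Z$. As a function of $u$, the window is one of four fixed $C^3$ functions vanishing outside $(-1/2,3/2)$.

### 2.2 Tight Frames of Chirplets

For integers $\ell_I$ and $\omega_I$, define

$$V_{I,\nu}=(2n)^{-1/2}\,w_I\,e^{\mathbf i\pi\ell_Iu^2/2}\,e^{\mathbf i\pi\nu u},\qquad 0\le\nu<2n,$$

$$U_{I,\nu}=(2/n)^{1/2}\,w_I\,e^{\mathbf i\pi(\omega_Iu+\ell_Iu^2/2)}\sin\big(\pi(\nu+\tfrac12)u\big),\qquad 0\le\nu<n.$$

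Up to unimodular factors and indexing, these are the chirplets of [4], with phase $Nb_It^2/2$ as in its section 6 and rates $b_I=\pi\ell_I/(N|I|^2)$ as in its (2.13). We round the bound $|b_I|\le B$ up to the grid:

$$|\ell_I|\le\lceil BN|I|^2/\pi\rceil,\qquad R+2\pi<B\le\infty. \tag{2.1}$$

Varying $\mathcal P$ and the integers gives three libraries.

- $\mathcal L$ consists of the families $(V_{I,\nu})$.
- $\mathcal L^+$ consists of the families $(V_{I,\nu}/\sqrt2,\ \overline{V_{I,\nu}}/\sqrt2)$.
- $\mathcal L^{\mathbb O}$ consists of the families $(U_{I,\nu})$ with continuous instantaneous frequency. This means that when $I'$ follows $I$,

$$\omega_{I'}/|I'|=(\omega_I+\ell_I)/|I|. \tag{2.2}$$

The samples depend only on $\ell_I$ modulo $4n^2$ and $\omega_I$ modulo $2n$. Each library therefore has $M_N\le CN^4$ distinct vectors. This holds even for $B=\infty$, a choice which requires no knowledge of $R$.

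Each family, viewed as the columns of a matrix $\Phi$, is a tight frame: $\Phi\Phi^*=\mathrm{Id}$. For $\mathcal L$ and $\mathcal L^+$ this follows from Parseval's identity on $2n$ points and $\sum w_I^2=1$. The families in $\mathcal L^{\mathbb O}$ are sampled versions of the bases of [6], and the usual folding argument applies. For grid points $u,v\in(-1/2,3/2)$, summing a geometric series gives

$$\frac2n\sum_{\nu=0}^{n-1}\sin\big(\pi(\nu+\tfrac12)u\big)\sin\big(\pi(\nu+\tfrac12)v\big)=1_{u=v}-1_{u+v=0}+1_{u+v=2}.$$

In $\Phi\Phi^*$ the first terms add up to the identity. The others link points $t_0\pm x$ symmetric about a breakpoint $t_0$. The two intervals meeting there contribute $\pm\rho(x/\epsilon)\rho(-x/\epsilon)e^{2\mathbf i\Omega x}$, where $\Omega$ is their common frequency at $t_0$, so these terms cancel.

## 3 Main Result

### 3.1 Two Estimators

Let $\mathcal N_0(\theta)$ count the nonzero entries of $\theta$, and put

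$$K(y;\Phi,\theta)=\|y-\Phi\theta\|^2+\Lambda\,\mathcal N_0(\theta),\qquad J(y;\Phi,\theta)=\|\Phi^*y-\theta\|^2+\Lambda\,\mathcal N_0(\theta).$$

Both estimators have the form $\hat f=\hat\Phi\hat\theta$, where $(\hat\Phi,\hat\theta)$ minimizes one of these functionals over the library and over all $\theta$. The functional $K$ gives the *complexity penalized estimator*. The functional $J$ gives *thresholding in the best empirical tight frame*, since for fixed $\Phi$ it is minimized by hard thresholding $\Phi^*y$ at $\sqrt\Lambda$. In particular,

$$\min_\theta J(y;\Phi,\theta)=\mathcal E(\Phi^*y),\qquad\text{where }\ \mathcal E(x)=\sum_i\min(|x_i|^2,\Lambda). \tag{3.1}$$

### 3.2 Main Results

**Theorem 3.1** *In the real and complex problems, for all $N\ge2$,*

$$M^*\ge c(a,R)\,\lambda^{2p}N^{p-1}.$$

*One may take $c(a,R)=c\,(aR)^{2p}$ whenever $\lambda R\ge1$ and $d=(a^2R^2\lambda^2N)^p$ obeys*

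$$\max(1,R)\le d\le\min(1/2,a^2)\,N. \tag{3.2}$$

**Theorem 3.2** *Let $\Lambda\ge16\log M_N$. In the complex problem, let $\hat f$ be either estimator over $\mathcal L$ or $\mathcal L^{\mathbb O}$. In the real problem, let $\hat f$ be the complexity penalized estimator over $\mathcal L^+$.*

*(i) Simultaneously for all $s\in[2,3]$ and $\lambda\in[1,N]$,*

$$\sup_{\mathcal F}MSE(\hat f,f)\le C\,\big(a(1+\lambda R)\big)^{2p}\,(\Lambda/N)^{1-p}+44/N.$$

*(ii) Let $\lambda=N$, and restrict the library to any range of interval lengths containing one within a factor 2 of $N^{-1/s}$. Then*

$$\sup_{\mathcal F}MSE(\hat f,f)\le C(a,R)\,\Lambda^{1-p}\,N^{-\frac{2(s-1)}{2s+1}}.$$

### 3.3 Comparison with the Original Statement

The penalty in [4] is $\Lambda=t^2(1+\sqrt{2\log M_N})^2$ with a fixed $t>4$. It exceeds $16\log M_N$ and is $O(\log N)$. We therefore obtain the bounds of Theorems 3.1–3.4 of [4], with $(\log N)^{1-p}$ in place of $\log N$. Part (ii) covers the reduced range of lengths, from about $N^{-1/2}$ to about $N^{-1/3}$, used there for fast computation. We do not consider Theorem 3.5 of [4], which concerns a third estimator under additional hypotheses.

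For $a=R$ and $\lambda=N$, it is also asserted in [4] that the lower and upper constants are universal multiples of $R^{2p}$ and $(1+R)^{2p}$. Theorem 3.1 gives the first form for $R\ge1$ and $N$ large. Theorem 3.2(i) gives the second once $\log N\ge R^2$, and for every $N$ if the amplitude is normalized by $a=1$. In (ii) the spare factor $(\log N)^p$ likewise absorbs the constant for large $N$.

Neither form can hold for all pairs $(R,N)$. The first would contradict the trivial bound $M^*\le\min(1,R^2)$. For the second, take $a=R=N^{1/4}$. Then (3.2) holds for $N\ge32$, so $M^*\ge cR^{4p}N^{3p-1}$. This exceeds the asserted upper bound by a factor of order $R^{2p}/\log N$, which tends to infinity.

## 4 An Oracle Inequality

**Theorem 4.1** *Consider a library of tight frames with $M$ distinct vectors, and let $\Lambda\ge16\log M$. Let $H$ be $J$ or $K$, and let $\hat f$ be the corresponding estimator. Then for every $f$,*

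$$E\|\hat f-f\|^2\le2\min_{\Phi,\theta}H(f;\Phi,\theta)+44.$$

Some additive term is necessary, although (5.8) of [4] has none: at $f=0$ the minimum vanishes but the risk does not.

**Proof of Theorem.** Since $\Phi\Phi^*=\mathrm{Id}$, expanding the squares gives

$$J-K=\|\theta\|^2-\|\Phi\theta\|^2\ge0. \tag{4.1}$$

In both cases, then, $H$ is $\|y-\Phi\theta\|^2$ plus a penalty which does not depend on $y$ and is at least $\Lambda\mathcal N_0(\theta)$.

Let $(\Phi_0,\theta_0)$ attain the minimum $H_0$ in the statement. Put $f_0=\Phi_0\theta_0$ and $\hat H=H(f;\hat\Phi,\hat\theta)$. Substituting $y=f+z$ in $H(y;\hat\Phi,\hat\theta)\le H(y;\Phi_0,\theta_0)$ gives

$$\hat H\le H_0+2\Re\langle z,\hat f-f\rangle+2\Re\langle z,f-f_0\rangle .$$

For a subset $S$ of the $M$ vectors, let $P_S$ be the orthogonal projection onto the complex span of $S$ and $f$. Set

$$W=\max_S\big(\|P_Sz\|^2-\Lambda|S|/4\big).$$

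Taking for $S$ the vectors used by $\hat f$, we find

$$2\Re\langle z,\hat f-f\rangle\le\tfrac12\|\hat f-f\|^2+2\|P_Sz\|^2\le\tfrac12\hat H+2W.$$

Hence $\|\hat f-f\|^2\le\hat H\le2H_0+4W+4\Re\langle z,f-f_0\rangle$, and the last term has mean zero.

For fixed $S$, the vector $P_Sz$ is centered Gaussian in real dimension at most $2|S|+2$, with covariance at most the identity. Thus $Ee^{\|P_Sz\|^2/4}\le2^{|S|+1}$, and Jensen's inequality gives

$$e^{EW/4}\le\sum_S2^{|S|+1}e^{-\Lambda|S|/16}\le2(1+2/M)^M\le2e^2 .$$

So $EW\le11$, which proves the theorem. ∎

## 5 Upper Bounds

### 5.1 Proof of Theorem 3.2

Put $F=Ae^{\mathbf i\lambda\varphi}$. Let $\Phi$ be any frame in the library in use, or in $\mathcal L$ for the real problem. Then

$$E\|\hat f-f\|^2\le4\,\mathcal E(\Phi^*F)+44. \tag{5.1}$$

In the complex problem this follows from Theorem 4.1, (3.1) and (4.1). In the real problem, $\Re(\Phi\theta)$ is a combination of at most $2\mathcal N_0(\theta)$ vectors of one frame in $\mathcal L^+$, and it lies within $\|F-\Phi\theta\|$ of $f=\Re F$. The minimum in Theorem 4.1 is therefore at most $2\min_\theta K(F;\Phi,\theta)\le2\mathcal E(\Phi^*F)$.

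Let $\mathcal E_I$ be the contribution of the interval $I$ to $\mathcal E(\Phi^*F)$. The following estimate is proved in section 5.3.

**Lemma 5.1** *On every balanced partition, each of $\mathcal L$ and $\mathcal L^{\mathbb O}$ has a frame such that for all $I$,*

$$\mathcal E_I\le Ce^{C\kappa}\,\Lambda\,(a^2n/\Lambda)^{1/(2\alpha+1)},\qquad\kappa=\lambda R|I|^s.$$

*Here $\alpha=1/2$ for the boundary intervals and $\alpha=s$ for the others.*

For (i), let $h$ be the largest dyadic length in $[2/N,1/2]$ with $\lambda Rh^s\le1$, or $h=2/N$ if there is none. In either case $h^{-s}\le8(1+\lambda R)$. Start from the uniform partition of step $h$, and repeatedly halve its first and last intervals until they have length $2/N$. The result is balanced, and the frame of Lemma 5.1 obeys

$$\mathcal E_I\le C\Lambda\,(a^2N|I|/\Lambda)^p\qquad\text{for all }I. \tag{5.2}$$

Indeed, if $n>2$, then $\kappa\le1$ and $I$ is not a boundary interval. If $n=2$, there are at most four coefficients, each at most $Ca$ in modulus, so $\mathcal E_I\le C\min(a^2,\Lambda)\le C\Lambda(a^2/\Lambda)^p$.

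There are at most $1/h+2$ intervals of length $h$, and at most six of each smaller length. Hence

$$\sum_I|I|^p\le Ch^{p-1}=C(h^{-s})^{2p}\le C(1+\lambda R)^{2p}.$$

Summing (5.2) and applying (5.1) proves (i).

For (ii), take the uniform partition with an allowed step $h$ within a factor 2 of $N^{-1/s}$, so that $\kappa\le8R$. By Lemma 5.1, the intervals away from the boundary contribute at most $C(a,R)\Lambda^{1-p}N^{3p}$ in total. The four boundary intervals contribute at most $C(a,R)\sqrt{\Lambda Nh}\le C(a,R)\Lambda^{1/2}N^{1/3}$. This obeys the same bound, since $\Lambda\ge1$ and $3p\ge3/7$. Now (5.1) gives (ii). ∎

### 5.2 Ideal Risk Calculations

Let $n$ be a power of two, and let $x$ be a function on $n^{-1}\mathbb Z$ with period 4. All sums and norms are over one period. Put

$$\hat x_\mu=(4n)^{-1/2}\sum_ux(u)\,e^{-\mathbf i\pi\mu u/2}\quad(\mu\bmod 4n),\qquad\Delta_\delta x(u)=x(u+\delta)-x(u).$$

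**Lemma 5.2** *Let $\alpha\ge1/2$. Suppose that $\|x\|^2\le Q$ and $\|\Delta_\delta^3x\|^2\le Q\delta^{2\alpha}$ for $\delta=1,\frac12,\frac14,\dots,\frac1n$. Then*

$$\mathcal E(\hat x)\le20\,\Lambda\,(Q/\Lambda)^{1/(2\alpha+1)}.$$

**Proof of Lemma.** Take $-2n<\mu\le2n$, and let $\delta=2^{-r}$ with $0\le r\le\log_2n$. The operator $\Delta_\delta$ multiplies $\hat x_\mu$ by $e^{\mathbf i\pi\mu\delta/2}-1$, whose modulus is at least 1 on the band $2^r<|\mu|\le2^{r+1}$. By Parseval's identity this band has energy at most $Q2^{-2\alpha r}$, and it has at most $2^{r+1}$ elements. The three remaining coefficients have energy at most $Q$. Therefore

$$\mathcal E(\hat x)\le5\sum_{r\in\mathbb Z}\min(Q2^{-2\alpha r},\,2^r\Lambda).$$

The two expressions in the minimum cross at the value $\Lambda(Q/\Lambda)^{1/(2\alpha+1)}$. On each side of the crossing, the terms decrease by a factor of at least 2 at each step. The sum is thus at most four times that value. ∎

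### 5.3 Analysis of Demodulated Chirps

For functions on $[-1,2]$, put $\|g\|_s=\|g\|_\infty+[g]_s$. Taylor polynomials will have degree 1 if $s=2$ and degree 2 otherwise. When $s=2$, second derivatives are understood almost everywhere.

A function $g$ differs from its Taylor polynomial by at most $C[g]_s$. The coefficients of that polynomial, and then $g'$ and $g''$, are therefore bounded by $C\|g\|_s$. The Leibniz rule and the exponential series now give

$$\|g_1g_2\|_s\le C\|g_1\|_s\|g_2\|_s,\qquad\|e^{\mathbf i\psi}\|_s\le e^{C\|\psi\|_s}. \tag{5.3}$$

**Proof of Lemma 5.1.** Continue $A$ and $\varphi$ beyond 0 and 1 by their Taylor polynomials at those points. This preserves $[\cdot]_s$, and $|A|\le Ca$ on $[-1,2]$. If $s>2$, the mean value theorem gives a point of $[0,1]$ where $|\varphi''|\le2\pi$, so $|\varphi''|\le2\pi+R<B$ everywhere.

*Rounding.* Fix $I$ and regard all functions as functions of $u\in[-1,2]$. Then $\|w_I\|_s\le C$, $\|A\|_s\le Ca$ and $[\lambda\varphi]_s\le\kappa$. Write the Taylor polynomial of $\lambda\varphi$ at $u=0$ as

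$$\tau_0+\pi(\tau_1u+\tau_2u^2/2).$$

Since $|\tau_2|<BN|I|^2/\pi$, both $\lfloor\tau_2\rfloor$ and $\lfloor\tau_2\rfloor+1$ obey (2.1). Let $\ell_I$ be the one of smaller modulus.

For $\mathcal L^{\mathbb O}$, proceed from left to right, starting with $\omega=0$ and defining each next $\omega$ by (2.2). If the interval after $I$ is shorter than $I$, choose instead the value of $\ell_I$ which makes $\omega_I+\ell_I$ even. All the $\omega_I$ are then integers.

Put $k=\lfloor\tau_1\rfloor$ and

$$\psi=\lambda\varphi-\tau_0-\pi(ku+\ell_Iu^2/2),\qquad g=w_IAe^{\mathbf i\psi}.$$

The function $\psi$ is a Taylor remainder plus a quadratic with bounded coefficients, so $\|\psi\|_s\le C(1+\kappa)$. By (5.3),

$$G:=\|g\|_s\le Ca\,e^{C\kappa}.$$

*Coefficients.* Extend $g$ by zero to $[-1,3)$. Let $x$ be its samples there, replaced by zero wherever $t\notin[0,1)$, and continue $g$ and $x$ with period 4. Since $w_IFe^{-\mathbf i\pi\ell_Iu^2/2}=e^{\mathbf i\tau_0}e^{\mathbf i\pi ku}g$, we have, with $\mu_0=2(\omega_I-k)$,

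$$|\langle F,V_{I,\nu}\rangle|=\sqrt2\,|\hat x_{2(\nu-k)}|,\qquad|\langle F,U_{I,\nu}\rangle|=\sqrt2\,|\hat x_{\mu_0+2\nu+1}-\hat x_{\mu_0-2\nu-1}|.$$

In neither family is an index repeated modulo $4n$. Hence $\mathcal E_I\le4\mathcal E(\hat x)$.

*Differences.* We have $\|x\|^2\le4nG^2$. For $\delta\le1$,

$$|\Delta_\delta^3g(u)|=\Big|\int_0^\delta\!\!\int_0^\delta\Delta_\delta g''(u+v+v')\,dv\,dv'\Big|\le CG\delta^s.$$

If $I$ is not a boundary interval, then $x=g$ on the grid, so $\|\Delta_\delta^3x\|^2\le CnG^2\delta^{2s}$.

If $I$ is a boundary interval, then $x$ is $g$ times the indicator of an arc. Thus $\Delta_\delta^3x(u)$ equals $\Delta_\delta^3g(u)$ or 0, unless $[u,u+3\delta]$ straddles an end of the arc. This happens for at most $6n\delta$ grid points $u$, and there $|\Delta_\delta^3x|\le8G$. So $\|\Delta_\delta^3x\|^2\le CnG^2\delta$.

In both cases, Lemma 5.2 with $Q=CnG^2$ completes the proof. ∎

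## 6 Lower Bounds

### 6.1 A Hypercube

Fix a smooth $\beta$ supported in $(0,1)$, with $0\le\beta\le1$ and $\beta=1$ on $[1/4,3/4]$. For an integer $1\le m\le N/2$, put

$$\gamma=\tfrac12\min(1,\lambda R),\qquad\varepsilon=c_*\min\big(\gamma,\ \lambda/m,\ \lambda Rm^{-s},\ a^{-1}\sqrt{m/N}\big).$$

For $\xi\in\{-1,1\}^m$, let $f_\xi$ be the chirp with

$$A\equiv a,\qquad\lambda\varphi_\xi(t)=\gamma+\varepsilon\sum_{k=0}^{m-1}\xi_k\,\beta(mt-k).$$

Choose the absolute constant $c_*\le1$ small enough. The first three terms of the minimum then give, in order, $|\varphi_\xi|\le R$, $|\varphi_\xi'|\le\pi$ and $[\varphi_\xi]_s\le R$. Thus $f_\xi\in\mathcal F$.

### 6.2 Proof of Theorem 3.1

Let $\xi'$ be $\xi$ with its $k$th sign reversed. The two chirps differ only on $I_k=[k/m,(k+1)/m)$. There the modulus of their difference is $2a\sin(\varepsilon\beta(mt-k))$ in the complex problem, and $\sin\gamma$ times this in the real problem. The interval $I_k$ holds at most $2N/m$ samples, and at least $N/(4m)$ of them have $\beta(mt-k)=1$. So $D_k=\|f_\xi-f_{\xi'}\|$ obeys

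$$c\,\gamma^2a^2\varepsilon^2N/m\le D_k^2\le8.$$

By the upper bound, the Gaussian densities $q_\xi,q_{\xi'}$ of the data obey $\int\min(q_\xi,q_{\xi'})\ge2P(N(0,1)>2)$. Write $\|\cdot\|_{I_k}$ for the norm over the samples in $I_k$. Every $\hat f$ satisfies $\|\hat f-f_\xi\|_{I_k}^2+\|\hat f-f_{\xi'}\|_{I_k}^2\ge D_k^2/2$. Integrating against $\min(q_\xi,q_{\xi'})$ gives

$$E_\xi\|\hat f-f_\xi\|_{I_k}^2+E_{\xi'}\|\hat f-f_{\xi'}\|_{I_k}^2\ge cD_k^2.$$

Averaging over $\xi$, summing over $k$ and dividing by $N$, we obtain

$$M^*\ge c\,\gamma^2a^2\varepsilon^2. \tag{6.1}$$

For the first claim, take $m=\lfloor(\lambda^2N)^p\rfloor\le\lfloor N^{3/5}\rfloor\le N/2$. Then $\sqrt{m/N}\le\min(1,\lambda m^{-s})$ and $\gamma\ge\frac12\min(1,R)$. Hence $\varepsilon\ge c(a,R)\sqrt{m/N}$, and (6.1) gives $M^*\ge c(a,R)\,m/N$, as required.

For the second claim, take $m=\lfloor d\rfloor$ and note that $\gamma=1/2$. By (3.2), the number $\eta=a^{-1}\sqrt{d/N}=\lambda Rd^{-s}$ is at most $\min(1,\lambda/d)$. Hence $\varepsilon\ge c_*\eta/2$, and (6.1) gives $M^*\ge c\,d/N=c\,(aR\lambda)^{2p}N^{p-1}$. ∎

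## 7 Discussion

Two conventions were fixed in section 2, and little depends on them. The partition used for Theorem 3.2(i) has boundary intervals of length $2/N$. Zero padding could therefore be replaced there by any rule which keeps the frames tight and substitutes a bounded number of vectors for the chirplets of those intervals. The bound would change by $O(\Lambda/N)$.

The ceiling in (2.1) is used only for the parity choice in $\mathcal L^{\mathbb O}$, where the partition is refined toward $t=1$. Everywhere else we round toward zero, so the exact constraint $|b_I|\le B$ is met. In particular it is met throughout for $\mathcal L$ and $\mathcal L^+$, and for all three libraries in Theorem 3.2(ii).

## References

[1] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.*, 296:1021–1024, 1983.

[2] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

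[3] J.-F. Cai, R. H. Chan, and Z. Shen. A framelet-based image inpainting algorithm. *Appl. Comput. Harmon. Anal.*, 24:131–149, 2008.

[4] E. J. Candès. Multiscale chirplets and near-optimal recovery of chirps. Technical report, California Institute of Technology, 2002.

[5] E. J. Candès, P. R. Charlton, and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. *Appl. Comput. Harmon. Anal.*, 24:14–40, 2008.

[6] R. R. Coifman, G. Matviyenko, and Y. Meyer. Modulated Malvar-Wilson bases. *Appl. Comput. Harmon. Anal.*, 4:58–61, 1997.

[7] D. L. Donoho and I. M. Johnstone. Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I Math.*, 319:1317–1322, 1994.

[8] C. Dossal, E. Le Pennec, and S. Mallat. Bandlet image estimation with model selection. arXiv:0809.3092, 2008.

[9] C. Giraud. *Introduction to High-Dimensional Statistics.* CRC Press, 2015.

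[10] H. Helgason. *Nonparametric Detection and Estimation of Highly Oscillatory Signals.* PhD thesis, California Institute of Technology, 2008.

[11] Y. Katznelson. *An Introduction to Harmonic Analysis.* Cambridge University Press, 3rd edition, 2004.

[12] P. Rigollet and J.-C. Hütter. *High-Dimensional Statistics.* Lecture notes, arXiv:2310.19244, 2023.

[13] L. F. Villemoes. Adapted bases of time-frequency local cosines. *Appl. Comput. Harmon. Anal.*, 10:139–162, 2001.
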